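\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LD}{\mathord{\backslash}}
\newcommand{\RD}{\mathord{/}}
\newcommand{\PR}{\bullet}
\newcommand{\LDI}{\LD\!\!\LD}
\newcommand{\RDI}{\RD\!\!\RD}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\La}{\mathcal{L}}
\newcommand{\NEXP}{\textup{NEXPTIME}}

\begin{document}
\title{Iterative division over bracketed strings is decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We interpret the Lambek operators, the lattice connectives and Sedl\'ar's iterative divisions on sets of bracketed strings. Validity is shown to be co\NEXP-complete, both over each finite alphabet and over the class of all alphabets, and in both cases every invalid sequent has a countermodel made of regular tree languages. The same holds after adding complement, projections, and all least fixed points whose variable occurs under no complement or division. This extends the Charatonik--Pacholski theorem on set constraints with projections to such fixed points. With arbitrary positive fixed points, validity over each finite alphabet is $\Pi^1_2$-complete.
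\end{abstract}

\section{Introduction}

The Non-associative Lambek Calculus \cite{Lambek} was conceived as a calculus of \emph{bracketed strings}. The type $A\PR B$ consists of the strings $(xy)$ with $x$ of type $A$ and $y$ of type $B$. The type $A\LD B$ consists of the strings $y$ that become of type $B$ whenever a string of type $A$ is attached on the left. Sedl\'ar \cite{Sedlar} added \emph{iterative divisions}: $y$ is of type $A\LDI B$ if $x_k(\cdots(x_1y)\cdots)$ is of type $B$ for every non-empty sequence $x_1,\dots,x_k$ of strings of type $A$. The operators $\RD$ and $\RDI$ are the mirror images. His aim was a logic of iterated composition that avoids the undecidability of the associative systems \cite{Buszkowski,Kuznetsov}. He axiomatized the sequents valid in all ternary frames and proved that they form a decidable set.

In a ternary frame, composition may be partial and non-deterministic, and a state may have many decompositions. Bracketed strings, one of the intended interpretations of the logic, have none of these features. So the result for frames leaves open whether one can decide the laws that hold of the strings themselves. Two examples show how different this question is.

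\begin{example}\label{ex:inclusion}
A bracketed string is of type $p\LD(q\PR\top)$ just in case every string of type $p$ is of type $q$. Hence
\[
p\LD(q\PR\top)\vdash p\LDI(q\PR\top)
\]
holds of bracketed strings. It fails at $s$ in the frame with the two triples $\langle x,s,y\rangle$ and $\langle t,y,u\rangle$ if $p$ holds at $x$ and $t$, and $q$ only at $x$. More importantly, formulas can now state inclusions between types. Deciding validity therefore includes deciding whether a finite system of inclusions between unknown languages has a solution.
\end{example}

\begin{example}\label{ex:count}
Suppose that exactly two strings are of type $A$. Then each $y$ has exactly two extensions $xy$ with $x$ of type $A$, so it cannot have an extension of this form in each of three disjoint types. Types of small finite size cannot be avoided, since a finite alphabet yields only finitely many strings of each shape. Thus we cannot build a countermodel by adding a fresh witness whenever one is needed.
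\end{example}

There is also a reason to expect undecidability. Every pair of strings is again a string, so a propositional variable can code an arbitrary binary relation. This brings the logic close to two-variable first-order logic, which becomes undecidable when even weak forms of recursion are added \cite{GOR}.

We show that the logic of iterative division over bracketed strings is nevertheless decidable. It is co\NEXP-complete, over each finite alphabet as well as over the class of all alphabets, and every invalid sequent is refuted by languages recognized by a tree automaton of exponential size. The proof covers a much larger language, with Boolean negation, projections, and all \emph{continuous} least fixed points, that is, those whose variable occurs under no negation or division. This language contains non-associative Kleene iterations, and also iterations that alternately attach and remove material. Continuity cannot simply be dropped: with all positive fixed points, validity over a finite alphabet is $\Pi^1_2$-complete. Over ternary frames even that language is decidable, being a fragment of guarded fixed point logic \cite{GW}.

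Section \ref{sec:models} introduces the languages and their models. Section \ref{sec:dec} proves the regular model property and decidability (Theorems \ref{thm:regular} and \ref{thm:dec}). Section \ref{sec:undec} treats unrestricted fixed points (Theorem \ref{thm:undec}), and Section \ref{sec:conclusion} lists some remaining questions.

\textit{Related work.} Tree models for the calculus without iteration were studied by Venema \cite{Venema}. Kuznetsov and Ryzhkova \cite{KR} proved that the associative calculus with meet and iterative divisions is $\Pi^0_1$-complete. The results closest to ours concern \emph{set constraints}, which are inclusions between sets of ground terms. Their solvability is \NEXP-complete \cite{BGW,AKVW}, also when negated inclusions are allowed \cite{AKW,Stefansson}, and solvable systems of this kind have regular solutions \cite{GTT}. Charatonik and Pacholski \cite{CP} extended the \NEXP\ bound to projections, settling Problem 68 of the RTA list of open problems. The fixed-point-free case of our decidability result over a finite alphabet is their theorem, although we do not use it. We add fixed points and obtain small regular solutions (Corollary \ref{cor:set}). Recursion has previously been studied for Tarskian set constraints \cite{GMWK}, where constructors need not be free, and in the Horn $\mu$-calculus \cite{Horn}, where sets of terms are defined by a program rather than sought as unknowns.

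Several of our tools are borrowed. Treating rare and frequent types differently is familiar from two-variable logic \cite{GKV} and from set constraints \cite{CP}. Our automaton uses a version of the breakpoint construction \cite{MH}, and it is checked by saturation, as in \cite{BEM}. The main new step is Lemma \ref{lem:kernel}, which rebuilds a small supply of witnesses while respecting the order in which the fixed points are computed.

\section{Bracketed strings and iteration}\label{sec:models}

An \emph{alphabet} is a non-empty set $\Sigma$ of letters. The set $T_\Sigma$ of \emph{bracketed strings}, or just \emph{strings}, is the free groupoid on $\Sigma$. A string is either a letter or a \emph{compound} string $z=xy$, with uniquely determined \emph{children} $z_1=x$ and $z_2=y$. The \emph{parts} of $z$ are $z$ and the parts of its children. The length of a string is its number of occurrences of letters. We write $x\circ_1y=xy$ and $x\circ_2y=yx$.

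As in \cite{Sedlar}, the language $\La_0$ has propositional variables and $\top,\bot,\land,\lor,\PR,\LD,\RD$, and $\La_1$ adds $\LDI$ and $\RDI$. We embed both in a language $\La_\mu$, given by
\[
A::=p\mid a\mid\top\mid\bot\mid\neg A\mid A\land A\mid A\lor A\mid A\PR A\mid\pi_1A\mid\pi_2A\mid\mu p.A .
\]
Here $a$ is a letter, and in $\mu p.A$ each free occurrence of $p$ in $A$ is under an even number of negations.

A \emph{model over $\Sigma$} assigns a set $V(p)\subseteq T_\Sigma$ to each variable. Whenever a formula is interpreted over $\Sigma$, its letters are assumed to belong to $\Sigma$. The extension $\ext A\subseteq T_\Sigma$ is defined by $\ext p=V(p)$, $\ext a=\{a\}$, the Boolean clauses, and
\[
\ext{A\PR B}=\{xy\mid x\in\ext A,\ y\in\ext B\},\qquad
\ext{\pi_iA}=\{x\mid x\circ_iy\in\ext A\text{ for some }y\}.
\]
The extension of $\mu p.A$ is the least fixed point of $\ext A$ as a function of $V(p)$. A formula is \emph{satisfied} in a model if its extension is non-empty. A sequent $A\vdash B$ is \emph{valid over $\Sigma$} if $\ext A\subseteq\ext B$ in all models over $\Sigma$, that is, if $A\land\neg B$ is not satisfiable over $\Sigma$.

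The following abbreviations, with $p$ fresh, give the divisions the meaning described in the introduction:
\begin{align*}
A\LD B&:=\neg\pi_2\big((A\PR\top)\land\neg B\big), &
A\LDI B&:=\neg\mu p.\pi_2\big((A\PR\top)\land(\neg B\lor p)\big),\\
B\RD A&:=\neg\pi_1\big((\top\PR A)\land\neg B\big), &
B\RDI A&:=\neg\mu p.\pi_1\big((\top\PR A)\land(\neg B\lor p)\big).
\end{align*}
This is the semantics of \cite{Sedlar} on the frame $T_\Sigma$ in which $Rxyz$ means $z=xy$. Expanding the abbreviations increases size only linearly. As in Example \ref{ex:inclusion}, the formula
\[
[A\subseteq B]:=A\LD(B\PR\top)
\]
has extension $T_\Sigma$ if $\ext A\subseteq\ext B$, and $\emptyset$ otherwise.

\begin{definition}[Continuous formulas]
The language $\La_c$ consists of the $\La_\mu$-formulas such that, for every subformula $\mu p.A$, no free occurrence of $p$ in $A$ is in the scope of a negation of $A$.
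\end{definition}

The name follows the usage for the modal $\mu$-calculus \cite{Fontaine}. We have $\La_0\subseteq\La_1\subseteq\La_c$. The language $\La_c$ also contains the Kleene iterations $\mu p.(A\lor(A\PR p))$ and $\mu p.(A\lor(p\PR p))$. An iteration that works in both directions is
\[
\mu p.\big(B\lor(p\PR A)\lor\pi_2((A\PR\top)\land p)\big).
\]
It denotes the strings that can be brought into $B$ by removing strings of type $A$ on the right and attaching strings of type $A$ on the left, in any order.

\begin{definition}[Regular models]
An \emph{automaton} over a finite alphabet $\Sigma$ is a homomorphism $\gamma$ from $T_\Sigma$ to a finite groupoid $G$, whose elements are called \emph{states}. A model is \emph{regular} if, for some automaton $\gamma$, every $V(p)$ is a union of fibres of $\gamma$.
\end{definition}

It will be convenient to replace fixed points by derivations. Fix $A\in\La_c$ and a finite set $\Sigma_0$ of letters that contains those in $A$. We assume that no variable is bound twice in $A$, or is both bound and free. Let $\Phi$ consist of the subformulas of $A$, the letters in $\Sigma_0$, and $\top$. Put $n=|\Phi|$.

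The \emph{inputs} are those members of $\Phi$ that are free variables of $A$, letters, $\top$, $\bot$, or negations. An \emph{atom} is a pair $(X,t)$ of a formula in $\Phi$ and a string. We use the following rules, restricted to formulas in $\Phi$.
\begin{description}
\item[Local rules]
\[
\frac{(X,t)\quad(Y,t)}{(X\land Y,t)}\qquad
\frac{(X,t)}{(X\lor Y,t)}\qquad
\frac{(Y,t)}{(X\lor Y,t)}\qquad
\frac{(X,t)}{(\mu p.X,t)}\qquad
\frac{(\mu p.X,t)}{(p,t)}
\]
\item[Product and projection rules]
\[
\frac{(X,x)\quad(Y,y)}{(X\PR Y,xy)}\qquad\qquad
\frac{(Y,x\circ_iy)}{(\pi_iY,x)}
\]
\end{description}
A \emph{colouring} is a map $c:T_\Sigma\to\mathcal P(\Phi)$, where $\Sigma\supseteq\Sigma_0$. An atom is \emph{derivable in $c$} if it has a finite derivation from atoms $(X,t)$ such that $X$ is an input in $c(t)$. We call $c$ a \emph{solution} if, for all $t$:
\begin{itemize}
\item[(S1)] $\top\in c(t)$ and $\bot\notin c(t)$; for $a\in\Sigma_0$, $a\in c(t)$ iff $t=a$; for $\neg X\in\Phi$, $\neg X\in c(t)$ iff $X\notin c(t)$;
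\item[(S2)] for $X\in\Phi$, $X\in c(t)$ iff $(X,t)$ is derivable in $c$.
\end{itemize}

\begin{proposition}\label{prop:solution}
For every model there is exactly one solution $c$ with $V(p)=\{t\mid p\in c(t)\}$ for all free variables $p$ of $A$. It satisfies $\ext A=\{t\mid A\in c(t)\}$.
\end{proposition}
\begin{proof}
Call $X\in\Phi$ \emph{closed} if no variable bound in $A$ is free in $X$. By continuity, $X$ is closed whenever $\neg X\in\Phi$. For closed $X$, let $\Phi_X$ consist of the subformulas that have an occurrence in $X$ outside the scope of every negation. A rule with conclusion in $\Phi_X$ has its premises in $\Phi_X$. These rules form the system of simultaneous equations associated with $X$, with the inputs as parameters. Nested least fixed points may be computed simultaneously (Beki\'c's principle, see \cite{AN}). Hence:
\begin{itemize}
\item[$(*)$] if $\{t\mid Y\in c(t)\}=\ext Y$ for all inputs $Y\in\Phi_X$, then $(X,t)$ is derivable in $c$ iff $t\in\ext X$.
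\end{itemize}
For existence, give every input its extension in the model and close under the rules. No rule has an input as its conclusion, so (S2) holds, and (S1) follows from $(*)$. Conversely, let $c$ be a solution that agrees with $V$. Induction on the nesting of negations, using $(*)$, (S1) and (S2), shows that $c$ gives every input its extension in the model. This determines $c$, and $(*)$ applies to $A$.
\end{proof}

\section{Regular models and decidability}\label{sec:dec}

Fix a solution $c$ over an arbitrary alphabet $\Sigma\supseteq\Sigma_0$. We construct a regular solution in which each string imitates a string of the given one. All projections will be witnessed by strings from a small finite set. There are two obstacles. The witnesses have to be built from letters, and a pair of strings used for building is no longer free for other purposes. Moreover, replacing one witness by another may make derivations circular.

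Let the \emph{rank} $r(X,t)$ be the least height of a derivation of $(X,t)$ in $c$, and let it be $\infty$ if $X\notin c(t)$. An atom of finite rank whose formula is not an input follows by one rule from atoms of smaller rank. For $U\subseteq\Phi$ put $r(U,t)=\max_{X\in U}r(X,t)$, with $r(\emptyset,t)=0$.

A \emph{demand} of a string $x$ is an atom $(\pi_iY,x)$ with $\pi_iY\in c(x)$. A string has at most $n$ demands. For each demand fix a \emph{partner}, that is, a string $y$ with
\[
r(Y,x\circ_iy)<r(\pi_iY,x).
\]
When a demand is under discussion, $\circ$ stands for its operation $\circ_i$. A \emph{substitute} for the demand is a string $y'$ such that $c(y')=c(y)$ and, for all $Z\in\Phi$,
\[
r(Z,y)<r(\pi_iY,x)\quad\text{implies}\quad r(Z,y')<r(\pi_iY,x).
\]
In particular, the partner is a substitute. We use the constants
\[
C=(n+2)^n,\qquad m=16C,\qquad M=64nCm .
\]
For each pair $U\subseteq q\subseteq\Phi$, choose $M$ strings $t$ of colour $q$ with the least values of $r(U,t)$, or all strings of colour $q$ if there are fewer than $M$. The set $S$ of all chosen strings is the \emph{stock}.

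\begin{lemma}\label{lem:stock}
The stock has at most $3^nM$ members and contains a string of every colour that occurs. If the partner of a demand is not in $S$, then $S$ contains at least $M$ substitutes for the demand.
\end{lemma}
\begin{proof}
The first statement is clear. For a demand $(X,x)$ with partner $y\notin S$, take $q=c(y)$ and $U=\{Z\mid r(Z,y)<r(X,x)\}$. Then $M$ strings $t$ were chosen for this pair, and each has $r(U,t)\le r(U,y)$.
\end{proof}

We need two ways of comparing ranks. For a string $t$, write $s\equiv_ts'$ if $c(s)=c(s')$ and
\[
r(Y,s)\le r(X,t)\iff r(Y,s')\le r(X,t)\qquad\text{for all }Y\in\Phi,\ X\in c(t).
\]
The equivalence $\equiv_t$ has at most $C$ classes.

Next, let $\Theta$ be a finite set of numbers. With a compound string $s$ associate the indexed family consisting of $r(X,s)$, $r(X,s_1)$ and $r(X,s_2)$ for $X\in\Phi$, the members of $\Theta$, and $\infty$. The \emph{$\Theta$-profile} of $s$ records all equalities and inequalities between members of this family. In particular, it determines $c(s)$, $c(s_1)$ and $c(s_2)$. Inserting the $3n$ ranks into the order one at a time shows that there are at most $(6n+2|\Theta|+2)^{3n}$ profiles.

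By a \emph{graph} we mean a finite set of \emph{nodes}, each of which either is a leaf or has an ordered pair $(z_1,z_2)$ of children. The child relation must be acyclic, and no two nodes may have the same pair of children. A \emph{slot} is an ordered pair of nodes. For nodes, $x\circ_1y$ denotes the slot $(x,y)$ and $x\circ_2y$ the slot $(y,x)$.

\begin{definition}[Kernel]
A \emph{kernel} consists of a graph $K$, a set $E\subseteq K$ of \emph{marked} nodes, a set $W\subseteq E$, a \emph{label} $h(z)\in T_\Sigma$ for each node $z$, and a compound string $u(x,y)\in T_\Sigma$ for each slot. Leaves have distinct letters as labels, and the other nodes have compound labels. Profiles are taken with respect to
\[
\Theta=\{r(X,h(w))\mid w\in W,\ X\in c(h(w))\}.
\]
The following conditions are required.
\begin{itemize}
\item[(K1)] The children of $u(x,y)$ have the colours of $h(x)$ and $h(y)$, in this order. If $(x,y)$ is the pair of children of $z$, then $h(z)$ and $u(x,y)$ have the same profile.
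\item[(K2)] For each node $z$ and each demand of $h(z)$, with partner $y$, there is $w\in W$ such that $h(w)$ is a substitute for the demand and $u(z\circ w)=h(z)\circ y$.
\item[(K3)] If $w\in W$, and a non-leaf $z$ is $w$ or a descendant of $w$, then $h(z_i)\equiv_{h(w)}h(z)_i$ for $i=1,2$.
\item[(K4)] Every non-leaf has a marked child, $\Sigma_0\subseteq h(E)$, and $S\subseteq h(W)$.
\end{itemize}
\end{definition}

Informally, the node $z$ imitates $h(z)$, the composition of $x$ and $y$ imitates $u(x,y)$, and $W$ supplies the witnesses. We first bound the number of marked nodes and then the number of all nodes. Both steps use the following count.

\begin{lemma}\label{lem:count}
Suppose that a graph has $k$ marked nodes, every non-leaf has a marked child, and every unmarked node has a parent. Let $b$ be the number of nodes both of whose children are marked, and let $d(z)$ be the number of parents of $z$. Then
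\[
b+\sum_{z\text{ unmarked}}(d(z)-1)\le k .
\]
\end{lemma}
\begin{proof}
The sum $b+\sum_{z\text{ unmarked}}d(z)$ counts each non-leaf once. So it is at most $k$ plus the number of unmarked nodes.
\end{proof}

\begin{lemma}[Kernel Lemma]\label{lem:kernel}
There is a kernel with $2^{O(n\log n)}$ marked nodes.
\end{lemma}
\begin{proof}
We build a graph by a sequence of \emph{jobs}, each of which makes a copy of one string. There are two kinds of nodes. A \emph{shared} node is a string $s$, with label $s$ and with its own children. A \emph{private} node of job $j$ is a pair $\langle j,s\rangle$, with label $s$. Initially the nodes are the letters in $\Sigma_0$, all marked.

\underline{Jobs.} Job $j$ for a string $t$ proceeds as follows. Call a part of $t$ \emph{old} if it is a marked shared node when the job starts. From each class of $\equiv_t$ select the $m$ shortest parts of $t$ that are not old, or all of them if there are fewer. The selected strings form the \emph{pool} $P_j$, so $|P_j|\le Cm$. A part of $t$ is \emph{late} if it is neither old nor in $P_j$. A \emph{fork} is a compound part that is not old and whose children are both late.

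Let $N_j$ be the least set that includes $P_j\cup\{t\}$ and contains the children of each of its compound members that is neither old nor a fork. A member of $N_j$ is \emph{rigid} if it is old, or is a letter, or is not a fork and has two rigid children. For $s\in N_j$ put
\[
s^j=\begin{cases}s&\text{if $s$ is rigid,}\\ \langle j,s\rangle&\text{otherwise.}\end{cases}
\]
Add these nodes to the graph, unless they are already present. If $s$ is compound and is neither old nor a fork, the children of $s^j$ are $(s_1)^j$ and $(s_2)^j$. For rigid $s$ this agrees with the convention on shared nodes. If $s$ is a fork, we call $s^j$ a \emph{fork node} and leave it without children for the time being. Finally, mark $t^j$ and the \emph{pool nodes} $s^j$, $s\in P_j$.

The following hold after each job.
\begin{itemize}
\item[(a)] A node $z$ with children has label $h(z_1)h(z_2)$, and no two nodes have the same pair of children. Indeed, two such nodes would have the same label. A shared node has shared children, whereas a private node of job $j$ that has children has a private child of job $j$ and none of any other job.
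\item[(b)] Lemma \ref{lem:count} applies. A compound member of $N_j$ that is neither old nor a fork has a child that is not late, and the node of this child is marked. Each unmarked node has a parent by the definition of $N_j$.
\item[(c)] Different jobs have no pool node in common, since a pool node of job $j$ is marked for the first time by job $j$.
\item[(d)] A job has at most $Cm+1$ fork nodes. Each fork in $N_j$ is reached from a member of $P_j\cup\{t\}$ by passing, zero or more times, from a non-fork to its only late child. Each starting point leads to at most one fork in this way.
\end{itemize}

\underline{Scheduling the jobs.} A string is \emph{popular} if it is the partner of at least $M/4$ demands of members of $S$. There are at most $4n3^n$ popular strings. The initial \emph{targets} are the members of $S$ and the partners of the demands of popular strings. Their number $J_0$ satisfies $1\le J_0\le3^n(M+4n^2)$. Run one job for each of them.

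Call a job \emph{spoiled} if at least $m^2/2$ nodes have both children among its pool nodes. Call a node $z$ \emph{heavy} if at least $M/4$ nodes have $z$ as one child and a marked node as the other. Both properties persist when further jobs are run. Perform the following steps for as long as one of them applies.
\begin{itemize}
\item If the latest job for some target is spoiled, run a new job for that target.
\item If $z$ is heavy and the partner of some demand of $h(z)$ is not a target, make this partner a target and run a job for it.
\end{itemize}

We show that the process stops. Suppose that $J\ge J_0$ jobs have been run. The number $k$ of marked nodes satisfies
\[
k\le n+(Cm+1)J\le2CmJ .
\]
With the notation of Lemma \ref{lem:count}, (c) shows that at most $2b/m^2\le 2k/m^2$ jobs are spoiled. At most $8b/M$ marked nodes are heavy, and an unmarked heavy node has $d(z)-1\ge M/8$. So at most $8k/M$ nodes are heavy. Charge each step of the first kind to the job it supersedes, and each step of the second kind to its pair of a heavy node and a demand. Nothing is charged twice. Therefore
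\[
J\le J_0+\frac{2k}{m^2}+\frac{8nk}{M}\le J_0+\frac J4+\frac J4 .
\]
Thus $J\le2J_0$, and the process stops with $k\le4CmJ_0=2^{O(n\log n)}$.

Now discard the private nodes of all jobs that are not the latest for their target. Let $K$ be the set of remaining nodes, which is closed under children, and let $E$ be the set of its marked nodes. For a target $t$ put $t^*=t^j$, where $j$ is the latest job for $t$. Let $W$ be the set of all $t^*$.

\underline{Allocating slots.} By a demand of a node $z$ we mean a demand of $h(z)$, counted separately for each node. It is \emph{fixed} if its partner is a target and \emph{loose} otherwise. A fixed demand of $z$ with partner $y$ \emph{reserves} the slot $z\circ y^*$. A slot is \emph{occupied} if it is the pair of children of a node, and \emph{vacant} if it is neither occupied nor reserved. We give each fork node and each loose demand a list of vacant slots.

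Let $s^j\in K$ be a fork node of a job for $t$. Its list consists of the vacant slots $(x,y)$ such that $x,y$ are pool nodes of job $j$, $h(x)\equiv_ts_1$ and $h(y)\equiv_ts_2$. As $s_1$ and $s_2$ are late, there are $m$ candidates for $x$ and $m$ for $y$. Fewer than $m^2/2$ of the $m^2$ slots are occupied, since job $j$ is not spoiled. A slot can be reserved only by a demand of one of its two nodes, so at most $2nm$ of them are reserved. The list therefore has at least $m^2/2-2nm\ge6Cm$ entries.

The list of a loose demand of $z$ consists of the vacant slots $z\circ t^*$ such that $t\in S$ is a substitute for it. By Lemma \ref{lem:stock} there are at least $M$ candidates. Since the demand is loose, $z$ is not heavy and $h(z)$ is not popular. The first fact shows that fewer than $M/4$ candidates are occupied. At most $n$ are reserved by demands of $z$. Any other reserved candidate $z\circ t^*$ is reserved by a demand of $t^*$ with partner $h(z)$, and by the second fact there are fewer than $M/4$ of these. So the list has at least $M/2-n\ge6Cm$ entries.

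A slot is on the lists of at most $2n$ demands. By (c) and (d), it is on the lists of at most $Cm+1$ fork nodes. Since $2n+Cm+1\le6Cm$, any $l$ lists together contain at least $l$ slots. By Hall's marriage theorem we can allocate to each fork node and each loose demand a slot from its list, with all these slots distinct.

Give each fork node its allocated slot as its pair of children. These slots were vacant, so pairs of children remain distinct. A pool string is no longer than a late string in the same class. Hence children always have shorter labels than their parents, and the graph is acyclic. Its leaves are now letters. Define $u$ as follows.
\begin{itemize}
\item On the slot allocated to a fork node $z$, its value is $h(z)$.
\item On the slot allocated to a loose demand of $z$ with partner $y$, its value is $h(z)\circ y$.
\item On every other slot $(x,y)$, its value is $h(x)h(y)$.
\end{itemize}
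Condition (K1) follows from (a) and the definition of the lists. In (K2), a fixed demand uses the slot it reserves and a loose demand uses its allocated slot. For (K3), the descendants of $t^*=t^j$ are shared nodes or private nodes of job $j$. At a fork node of job $j$ we have $h(z_i)\equiv_th(z)_i$ by the definition of its list, and at the other non-leaves $h(z_i)=h(z)_i$. Finally, (K4) follows from (b), from the fact that pool nodes are marked, and from the choice of the initial nodes and targets.
\end{proof}

\begin{lemma}\label{lem:small}
There is a kernel for which both the number of nodes and the number of profiles are $2^{O(n^2\log n)}$.
\end{lemma}
\begin{proof}
Start with the kernel of Lemma \ref{lem:kernel}. Since $|\Theta|\le n|E|$, the number $\Pi$ of profiles is $2^{O(n^2\log n)}$. Call a node \emph{plain} if it is unmarked and has exactly one parent. Apply the following reductions for as long as possible, restricting $h$ and $u$ to the remaining nodes.
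\begin{itemize}
\item Delete an unmarked node that has no parent.
\item Let $z^0,\dots,z^l$, with $l\ge1$, be a descending path of non-leaves such that $z^1,\dots,z^l$ are plain and $h(z^0)$, $h(z^l)$ have the same profile. Delete $z^1,\dots,z^l$ and give $z^0$ the children of $z^l$.
\end{itemize}
Neither reduction changes $E$, $W$ or $\Theta$, and both produce a graph satisfying (K2) and (K4). The first clearly preserves (K1) and (K3). For the second we need only check $z^0$, because no node acquires a new descendant. Condition (K1) holds since the two profiles agree. If $z^0$ is $w\in W$ or a descendant of $w$, then $z^l$ was a descendant of $w$. Equality of profiles gives $h(z^l)_i\equiv_{h(w)}h(z^0)_i$, so (K3) holds too.

When no reduction applies, Lemma \ref{lem:count} shows that at most $2|E|$ nodes are not plain. Every plain node lies on a descending path of plain nodes that starts at a child of a non-plain node. By (K4), each non-plain node gives rise to at most one maximal such path. This path has at most $\Pi+1$ nodes. Hence $|K|\le2|E|(\Pi+2)$.
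\end{proof}

We now extend a kernel as in Lemma \ref{lem:small} to an automaton. Let $\Sigma'$ be the set of labels of the leaves, so that $\Sigma_0\subseteq\Sigma'\subseteq\Sigma$. An \emph{outer state} is a pair $(\kappa,U)$, where $\kappa$ is the profile of some compound $s\in T_\Sigma$ and $\emptyset\ne U\subseteq c(s)$. Its label $h(\kappa,U)$ is a string $s$ with profile $\kappa$ for which $r(U,s)$ is least. This least value is the \emph{weight} of the state. Let $G$ consist of the nodes and the outer states.

Extend $u$ to $G\times G$ as follows. Let $g$ be an outer state. For each demand of $h(g)$ whose partner $y$ is in $S$, choose $w\in W$ with $h(w)=y$. For each of the other demands in turn, choose a node $w\in W$ not yet chosen for $g$ such that $h(w)$ is a substitute. This is possible by Lemma \ref{lem:stock}, since $M>n$. In both cases put $u(g\circ w)=h(g)\circ y$, where $y$ is the partner. These assignments do not conflict. On all remaining new pairs put $u(g,g')=h(g)h(g')$. Now (K1) and (K2) hold for all states.

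The product of $g,g'\in G$ is defined by the first applicable clause below, where $v=u(g,g')$ and $\kappa$ is the profile of $v$.
\begin{itemize}
\item If $(g,g')$ is the pair of children of a node $z$, then $gg'=z$.
\item (\emph{Descent}.) Suppose that exactly one of $g,g'$ is an outer state, that its weight is $\rho$, and that $U=\{Y\mid r(Y,v)<\rho\}$ is non-empty. Then $gg'=(\kappa,U)$.
\item (\emph{Reset}.) Otherwise $gg'=(\kappa,c(v))$.
\end{itemize}
In a descent the weight strictly decreases, since the new weight is at most $r(U,v)<\rho$.

Let $\gamma:T_{\Sigma'}\to G$ be the homomorphism that sends each letter to the leaf it labels. Each node of $K$ is the image of exactly one string, and from now on we identify it with that string. For $z\in T_{\Sigma'}$ put
\[
h(z)=h(\gamma(z)),\qquad c'(z)=c(h(z)).
\]

\begin{lemma}[Truth Lemma]\label{lem:truth}
The colouring $c'$ is a solution over $\Sigma'$.
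\end{lemma}
\begin{proof}
The map $h$ fixes letters and sends compound strings to compound strings, so $c'$ inherits (S1) from $c$. For all $x,y\in T_{\Sigma'}$, the string $h(xy)$ has the profile of $v=u(\gamma(x),\gamma(y))$. By (K1),
\[
\big(c'(x),c'(y),c'(xy)\big)=\big(c(v_1),c(v_2),c(v)\big),
\]
and $c'(z_i)=c(h(z)_i)$ for compound $z$. So $c'$ is closed under the rules, because $c$ is.

Call an atom $(X,z)$ \emph{missing} if $X\in c'(z)$ but the atom is not derivable in $c'$. It remains to show that no atom is missing. Call a missing atom $(X,z)$ \emph{bad} if:
\begin{itemize}
\item[(B1)] no missing atom $(Z,w)$ with $w\in W$ has $r(Z,h(w))<r(X,h(z))$;
\item[(B2)] if $z$ is compound and $i\in\{1,2\}$, no missing atom $(Z,z_i)$ has $r(Z,h(z)_i)<r(X,h(z))$.
\end{itemize}

\underline{If some atom is missing, then some atom is bad.} If no atom at a member of $W$ is missing, then a missing atom at a shortest possible string is bad. Otherwise choose a missing $(X,w)$, $w\in W$, with $\rho=r(X,h(w))$ least. Among the missing atoms $(Y,z)$ such that $z$ is a part of $w$ and $r(Y,h(z))\le\rho$, choose one with $z$ shortest. It satisfies (B1) by the choice of $\rho$. If $r(Z,h(z)_i)<r(Y,h(z))$, then $r(Z,h(z_i))\le\rho$ by (K3), so $(Z,z_i)$ is not missing by the choice of $z$. This gives (B2).

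\underline{Every bad atom has a bad successor.} We claim that for each bad $(X,z)$ there is a bad $(Y,z\circ_iw)$, with $w\in W$, such that
\begin{equation}\label{eq:step}
r(Y,v)<r(X,h(z)),\qquad\text{where }v=u(\gamma(z)\circ_iw).
\end{equation}
We may assume that $r(X,h(z))$ is least among the missing atoms at $z$, since lowering this rank preserves badness and strengthens \eqref{eq:step}. The formula $X$ is not an input. So in $c$ the atom $(X,h(z))$ follows by one rule from atoms of smaller rank. If the rule were local, the corresponding premises at $z$ would be derivable in $c'$ by minimality. If it were the product rule, the corresponding premises at $z_1$ and $z_2$ would be derivable by (B2). In either case $(X,z)$ would not be missing.

Hence $X=\pi_iY$, and $(X,h(z))$ is a demand. Let $y$ be its partner, take $w$ from (K2), and put $z'=z\circ_iw$. Then $v=h(z)\circ_iy$, which gives \eqref{eq:step}. We have $Y\in c(v)=c'(z')$, and $(Y,z')$ is missing because $(X,z)$ follows from it.

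The strings $h(z')$ and $v$ have the same profile, so (B1) and (B2) for $(Y,z')$ may be checked with $v$ in place of $h(z')$. Condition (B1) follows from \eqref{eq:step} and (B1) for $(X,z)$. For (B2), the child $z$ of $z'$ corresponds to the child $h(z)$ of $v$, and here we use \eqref{eq:step} and the minimality of $r(X,h(z))$. The child $w$ corresponds to $y$. If $r(Z,y)<r(Y,v)$, then $r(Z,h(w))<r(X,h(z))$, because $h(w)$ is a substitute. So $(Z,w)$ is not missing, by (B1) for $(X,z)$. This proves the claim.

\underline{No atom is bad.} Otherwise the claim yields an infinite sequence of bad atoms $(X^k,z^k)$, each the successor of the preceding one. The strings grow, so for all large $k$ the state $\gamma(z^k)$ is an outer state $(\kappa_k,U_k)$. Consider only such $k$. Weights cannot decrease forever, so some step is a reset, and immediately after it $X^k\in U_k$. But whenever $X^k\in U_k$, the rank $r(X^k,h(z^k))$ is at most the weight of $\gamma(z^k)$. By \eqref{eq:step}, the next step is then a descent and $X^{k+1}\in U_{k+1}$. Thus all later steps are descents, which is impossible.
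\end{proof}

\begin{theorem}\label{thm:regular}
Let $A\in\La_c$, let $\Sigma_0$ be a finite set of letters containing those in $A$, and let $n$ be as above. If $A$ is satisfiable over an alphabet $\Sigma\supseteq\Sigma_0$, then it is satisfied in a regular model over an alphabet $\Sigma'$ with $\Sigma_0\subseteq\Sigma'\subseteq\Sigma$. Both $|\Sigma'|$ and the number of states of the automaton are $2^{O(n^2\log n)}$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:solution} there is a solution $c$ in which $A$ belongs to some colour. This colour occurs in $S\subseteq h(W)$, hence in the solution $c'$ of Lemma \ref{lem:truth}. By Proposition \ref{prop:solution} again, $A$ is satisfied in the model with $V(p)=\{z\mid p\in c'(z)\}$. This model is regular, and $|\Sigma'|\le|G|\le|K|+2^n\Pi$, where $\Pi$ is the number of profiles. Lemma \ref{lem:small} gives the bound.
\end{proof}

If $\Sigma$ is finite, we may take $\Sigma_0=\Sigma$, and then the alphabet does not change. To obtain an algorithm, we need to recognize regular solutions.

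\begin{lemma}\label{lem:check}
Given a finite $\Sigma'\supseteq\Sigma_0$, a surjective automaton $\gamma:T_{\Sigma'}\to G$ and a map $e:G\to\mathcal P(\Phi)$, one can decide whether $t\mapsto e(\gamma(t))$ is a solution in time polynomial in $|\Sigma'|+|G|+2^n$.
\end{lemma}
\begin{proof}
Condition (S1) is checked on the letters and on the products $gg'$. For (S2), compute the least family of sets $F(g,U_1,U_2)\subseteq\Phi$, for $g\in G$ and $U_1,U_2\subseteq\Phi$, and the least relation $Q\subseteq G\times\mathcal P(\Phi)$ that satisfy the following conditions.
\begin{itemize}
\item $F(g,U_1,U_2)$ contains the inputs in $e(g)$, is closed under the local rules, and contains each $X\PR Y\in\Phi$ with $X\in U_1$ and $Y\in U_2$.
\item Let $U\subseteq F(g,U_1,U_2)$ and $Q(g',U')$. Then $F(g,U_1,U_2)$ contains each $\pi_1Y\in\Phi$ with $Y\in F(gg',U,U')$, and each $\pi_2Y\in\Phi$ with $Y\in F(g'g,U',U)$.
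\item $Q(\gamma(a),U)$ holds if $a\in\Sigma'$ and $U\subseteq F(\gamma(a),\emptyset,\emptyset)$.
\item $Q(g_1g_2,U)$ holds if $Q(g_1,U_1)$, $Q(g_2,U_2)$ and $U\subseteq F(g_1g_2,U_1,U_2)$.
\end{itemize}
This closure can be computed within the stated time. Let $D(z)$ be the set of $X$ such that $(X,z)$ is derivable. Simultaneous induction on the closure gives two facts. First, $F(\gamma(z),U_1,U_2)\subseteq D(z)$ whenever $z$ is a letter and $U_1=U_2=\emptyset$, or $z$ is compound and $U_i\subseteq D(z_i)$ for $i=1,2$. Second, if $Q(g,U)$, then some $z$ has $\gamma(z)=g$ and $U\subseteq D(z)$.

Define $\delta(a)=F(\gamma(a),\emptyset,\emptyset)$ and $\delta(xy)=F(\gamma(xy),\delta(x),\delta(y))$. The first fact gives $\delta(z)\subseteq D(z)$. Induction on $y$ gives $Q(\gamma(y),\delta(y))$. So $\delta$ is closed under all the rules, and it contains the inputs. Hence $\delta=D$. It follows that (S2) holds iff
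\[
F(\gamma(a),\emptyset,\emptyset)=e(\gamma(a))\quad\text{and}\quad F(gg',e(g),e(g'))=e(gg')
\]
for all $a\in\Sigma'$ and $g,g'\in G$.
\end{proof}

\begin{theorem}\label{thm:dec}
For sequents of each of the languages $\La_0$, $\La_1$ and $\La_c$, the following problems are $\mathrm{co}\NEXP$-complete:
\begin{itemize}
\item[(a)] validity over a finite alphabet, either fixed or given with the sequent;
\item[(b)] validity over all alphabets.
\end{itemize}
An invalid sequent fails in a regular model, which in case \textup{(a)} is over the given alphabet.
\end{theorem}
\begin{proof}
For a sequent $B\vdash B'$, apply Theorem \ref{thm:regular} to $A=B\land\neg B'$. In case (a) let $\Sigma_0$ be the given alphabet, and in case (b) the set of letters in $A$. To establish invalidity, guess $\Sigma'$ (equal to $\Sigma_0$ in case (a)), an automaton of the stated size, and a map $e$. Discard the states not generated by the letters. Check that some $e(g)$ contains $A$, and apply Lemma \ref{lem:check}. This takes non-deterministic exponential time.

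The lower bound is of the kind familiar from set constraints \cite{BGW,AKVW}; we give it in $\La_0$. It is \NEXP-hard to decide, given a domino system and a word of $k$ tiles, whether the $2^k\times2^k$ torus has a tiling whose first row begins with that word \cite[Section 6.1]{BGG}. Use variables as bits to give each string $x$ a number $\nu(x)\in\mathbb Z_{2^k}$, a position in $\mathbb Z_{2^k}^2$ and a tile. Require the following for all $x,y$.
\begin{itemize}
\item $\nu(xy)=\nu(x)+1$, and the position of $xy$ is $(\nu(x),\nu(y))$.
\item If $x$ and $y$ have the same position, they have the same tile. If their positions are adjacent, their tiles match.
\item If the position of $x$ is one of the first $k$ positions of the first row, then $x$ has the prescribed tile.
\end{itemize}
The first requirement forces all positions to occur. So, over any alphabet, the requirements can be met iff a tiling exists.

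For each variable $p$ take a variable $\bar p$ and the inclusions $p\land\bar p\subseteq\bot$ and $\top\subseteq p\lor\bar p$. The requirements form a Boolean condition of polynomial size on the bits of $x$, $y$ and $xy$. In negation normal form, this condition is an inclusion $\top\PR\top\subseteq B$, where $B$ is built by $\land$ and $\lor$ from formulas $q\PR\top$, $\top\PR q$ and $q$, with $q$ a variable. Finally, inclusions $A_i\subseteq B_i$ have a common solution over $\Sigma$ iff the sequent $\bigwedge_i[A_i\subseteq B_i]\vdash\bot$ is not valid over $\Sigma$.
\end{proof}

The result transfers to terms over any finite ranked signature with a constant. \emph{Set expressions with projections} are built from variables by the Boolean operations, the function symbols $f$, applied elementwise, and the projections $f_i^{-1}$, where $f_i^{-1}(L)=\{t_i\mid f(t_1,\dots,t_k)\in L\}$. They denote sets of ground terms.

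\begin{corollary}\label{cor:set}
Extend set expressions with projections by least fixed points whose variable occurs under no complement. Solvability of Boolean combinations of inclusions between such expressions is in \NEXP, and every solvable combination has a solution in regular tree languages.
\end{corollary}
\begin{proof}
Take the function symbols as letters and code $f(t_1,\dots,t_k)$ by $(\cdots(ft_1)\cdots)t_k$, recursively. Write $f[A_1,\dots,A_k]$ for the corresponding iterated product. The set of codes is defined by $H=\mu p.\bigvee_ff[p,\dots,p]$. Translate a free variable $p$ by $p\land H$, take complements relative to $H$, and keep union, intersection and $\mu$. Translate $f$ by $f[\dots]$, and translate $f_i^{-1}$, for $f$ of arity $k$, by
\[
A\mapsto\pi_2\pi_1^{k-i}\big(A\land f[\top,\dots,\top]\big).
\]
Replacing inclusions by formulas $[A\subseteq B]$ gives an $\La_c$-formula of polynomial size, satisfiable over this alphabet iff the combination is solvable. The terms whose codes lie in a regular set of strings form a regular tree language. Now apply Theorems \ref{thm:regular} and \ref{thm:dec}.
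\end{proof}

\section{Unrestricted fixed points}\label{sec:undec}

If the variable of a least fixed point may occur in the numerator of a division, then formulas can say that a process terminates. We show that this suffices to define the order on the natural numbers. The use of well-founded relations to obtain undecidability is due, for two-variable logic, to Otto \cite{Otto}.

An \emph{address} is a word over $\{1,2\}$. Put $z_\varepsilon=z$ and $z_{i\alpha}=(z_i)_\alpha$, when this is defined. Let
\begin{align*}
\langle\varepsilon\rangle A&=A, & \langle1\alpha\rangle A&=(\langle\alpha\rangle A)\PR\top, & \langle2\alpha\rangle A&=\top\PR(\langle\alpha\rangle A),\\
{[\varepsilon]}A&=A, & [1\alpha]A&=[\alpha](A\RD\top), & [2\alpha]A&=[\alpha](\top\LD A).
\end{align*}
Then $z\in\ext{\langle\alpha\rangle A}$ iff $z_\alpha$ is defined and lies in $\ext A$. Also, $x\in\ext{[\alpha]A}$ iff every $z$ with $z_\alpha=x$ lies in $\ext A$.

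A formula is \emph{simple} if it is built from variables by $\top,\bot,\land,\lor,\PR$. As in the proof of Theorem \ref{thm:dec}, two inclusions make a fresh variable $\bar P$ denote the complement of a simple formula $P$. A \emph{step} is a triple $(P,\alpha,\beta)$ of a simple formula and two addresses. A finite set of steps \emph{terminates} in a model if, for each of its steps, $z_\alpha$ and $z_\beta$ are defined for all $z\in\ext P$, and the union of the relations $\{(z_\alpha,z_\beta)\mid z\in\ext P\}$ has no infinite path. A \emph{specification} is a finite list of termination conditions and of inclusions between simple formulas.

\begin{lemma}\label{lem:spec}
Solvability of a specification does not depend on the alphabet. From a specification one can compute a sequent, built from the connectives of $\La_0$ and non-nested $\mu$, that is valid over an alphabet iff the specification is unsolvable.
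\end{lemma}
\begin{proof}
Let $a\in\Sigma$. A solution over $\Sigma$ restricts to one over $\{a\}$, since the value of a simple formula at a string depends only on the parts of that string. A solution over $\{a\}$ can be pulled back along the homomorphism that sends all letters to $a$. This preserves simple formulas, and an infinite path over $\Sigma$ would be mapped to an infinite path over $\{a\}$.

Termination of the steps $(P_i,\alpha_i,\beta_i)$ is expressed by the inclusions $P_i\subseteq\langle\alpha_i\rangle\top\land\langle\beta_i\rangle\top$ together with
\[
\top\subseteq\mu p.\bigwedge_i[\alpha_i]\big(\bar P_i\lor\langle\beta_i\rangle p\big),
\]
because this fixed point consists of the strings at which no infinite path starts. The resulting inclusions $A_l\subseteq B_l$ are unsolvable iff $\bigwedge_l[A_l\subseteq B_l]\vdash\bot$ is valid.
\end{proof}

We may therefore work over $\{a\}$. Identify the numbers $0,1,2,\dots$ with the \emph{numerals} $a,aa,(aa)a,\dots$. Call a set of strings \emph{specifiable} if some solvable specification forces a variable to denote it. Specifiable sets are closed under product and the Boolean operations. The set $Z=\{a\}$ is specifiable, being the complement of $\top\PR\top$. So is the set $N$ of numerals, which is the only solution of $N=Z\lor(N\PR Z)$.

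\begin{lemma}\label{lem:order}
Let $D$ be specifiable, and suppose that $z_\alpha$ and $z_\beta$ are numerals for all $z\in D$. Then the subsets of $D$ defined by $z_\alpha>z_\beta$, by $z_\alpha=z_\beta$, and by $z_\alpha=z_\beta+1$ are specifiable.
\end{lemma}
\begin{proof}
The step $\sigma=(N\land\bar Z,\varepsilon,1)$ leads from each positive number to its predecessor. For $P\subseteq D$, the set $\{\sigma,(P,\alpha,\beta)\}$ terminates iff $z_\alpha>z_\beta$ for all $z\in P$. Indeed, in that case all edges decrease, while an edge that does not decrease forms a cycle with edges of $\sigma$.

Impose this condition on a fresh variable $P\subseteq D$. Require separately that
\[
\big\{\sigma,\ (D\land\bar P\land\langle\alpha\rangle\bar Z,\ \beta,\ \alpha1)\big\}
\]
terminate. This says that $z_\beta>z_\alpha-1$ for all $z\in D\setminus P$ with $z_\alpha\ne0$. The two conditions hold exactly when $P=\{z\in D\mid z_\alpha>z_\beta\}$. Equality is a Boolean combination of two comparisons. The successor relation is equality at the addresses $\alpha1$ and $\beta$ on the set $D\land\langle\alpha\rangle\bar Z$.
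\end{proof}

\begin{theorem}\label{thm:undec}
For every finite alphabet $\Sigma$, validity of $\La_\mu$-sequents over $\Sigma$ is $\Pi^1_2$-complete. Hardness holds already for sequents built from the connectives of $\La_0$ and non-nested $\mu$.
\end{theorem}
\begin{proof}
A sequent $A\vdash B$ is invalid iff there are a valuation, a string, and a strategy in the evaluation game for $A\land\neg B$ at that string, such that every play following the strategy is won \cite{AN}. The positions are countable and the winning condition is arithmetical. So invalidity is $\Sigma^1_2$.

For hardness, let $I\subseteq\mathbb N$ be $\Sigma^1_2$. By the normal form theorem \cite[Chapter 16]{Rogers}, there is a recursive $R$ such that
\[
e\in I\iff\exists O\subseteq\mathbb N\ \forall f\in\mathbb N^{\mathbb N}\ \exists k\ R(e,O{\restriction}k,f{\restriction}k).
\]
From $e$ we compute a counter machine with oracle $O$ that accepts $(i,j)$ iff $j$ codes a one-element extension of the sequence coded by $i$, and no initial segment $\tau$ of this extension satisfies $R(e,O{\restriction}|\tau|,\tau)$. Then $e\in I$ iff, for some $O$, the accepted relation has no infinite path. The machine has $d\ge2$ counters and starts with $(i,j,0,\dots,0)$. It can increment, decrement, test for zero, and ask whether the first counter is in $O$.

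Code counter values by the strings in the $d$-fold product $H=N\PR(N\PR\cdots)$, and put $D=H\PR H$. Take a variable $o\subseteq H$, and a variable $p_q\subseteq H$ for each control state $q$. By Lemma \ref{lem:order}, the set $D_1$ of those $st\in D$ for which $s$ and $t$ have the same first component is specifiable. The inclusion
\[
D_1\land(o\PR\top)\subseteq\top\PR o
\]
says that membership in $o$ depends only on the first component, so that $o$ represents an oracle.

Consider a transition from $q$ to $q'$. By the same lemma, the set of $st\in D$ such that the transition takes the values $s$ to the values $t$ is defined by a simple formula $\Delta$ in $o$, $\bar o$ and specifiable sets. Require
\[
\Delta\land(\top\PR p_{q'})\subseteq p_q\PR\top
\]
for every transition, and $H\subseteq p_q$ for accepting $q$. For a given oracle, the least solution of these inclusions assigns to $p_q$ the counter values with which the machine accepts from $q$.

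Let $P$ define the tuples in $p_{q_0}$, for the initial state $q_0$, whose components after the second are zero. Require termination of the step $(P,\alpha,\beta)$, where $\alpha$ and $\beta$ are the addresses of the first two components. Termination is inherited by smaller relations. So the whole specification is solvable iff, for some oracle, the accepted relation has no infinite path, that is, iff $e\in I$. Lemma \ref{lem:spec} completes the reduction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Giving up associativity makes iterative division decidable even when composition is the actual operation on bracketed strings. Regular tree languages suffice to refute every invalid sequent, and the same is true for all continuous fixed points. Since inclusions are expressed by formulas, the decision procedure also covers consequence from finitely many sequents.

We have not axiomatized the valid sequents. Example \ref{ex:inclusion} shows that the system of \cite{Sedlar} is incomplete for them, and Example \ref{ex:count} suggests that a complete system for a fixed finite alphabet will need counting principles.

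Theorems \ref{thm:dec} and \ref{thm:undec} also leave some languages unclassified. The hardness proof uses a bound variable that occurs under both divisions and products. We do not know whether validity stays decidable if $\La_1$ is extended only by the operator $\mu p.A\LD(B\lor p)$ and its mirror image. This operator says that every infinite sequence of inputs of type $A$ eventually produces a string of type $B$. It is also natural to ask for analogues of our results over the free commutative and the free idempotent groupoid, which match the two structural extensions mentioned in \cite{Sedlar}.

\end{document}
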